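# A Short Proof of the Minimax Regret Linear Program for Fare Classes Nested by Origin-Destination Pair

Claude

*Autonomous unpublished manuscript*

Booking limits often have to be chosen when only a lower and an upper bound are known for each demand. Perakis and Roels gave a linear program for the limits that minimize the maximum regret on a network. Their result assumes that sales are divisible, that fare classes are nested by origin-destination pair, and that the allocations fit within the capacities.

In this paper, we prove their result under the same assumptions with two short inequalities. The first reads a constraint of the linear program off the limits that have been reached when booking ends. The second shows that a policy's sales on one fixed arrival sequence form a feasible allocation, whose objective value is at most the maximum regret of that policy. The proof needs no auxiliary lemma, exchange argument, or duality. It also avoids an identity in the original argument that fails for some allocations.

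## 1. Introduction

In network revenue management (RM), a seller accepts or rejects requests for products that share limited resources. When no demand distribution is available, a booking policy can be judged by its *maximum regret*. This is the largest amount by which its revenue can fall short of the revenue attainable with hindsight.

The maximum is taken over both the demand quantities and the order of arrivals. Nevertheless, Perakis and Roels (2010, Proposition 4) reduce its minimization to a linear program (LP) when demands lie in intervals, fare classes are nested by origin-destination (OD) pair, and the allocations respect the capacities. We take this proposition as their main theorem, since it is their exact solution of a network regret problem and their single-leg results are derived from it. Throughout, statement numbers and comments refer to the working-paper version of their article, which may differ from the journal version.

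In this paper, we give a direct proof of that proposition at full strength. The original proof computes the worst-case regret for every pair consisting of a policy and a hindsight allocation. It splits each nest into three ranges of classes, determines the worst demand in each range by perturbation arguments, and then interchanges two maximizations. Our proof does not compute a worst case. It bounds the regret on an arbitrary sequence as it stands, and it obtains the matching lower bound from one sequence that is the same for all policies.

**Literature Review.** Nesting by OD pair goes back to Curry (1990). Ball and Queyranne (2009) developed the competitive analysis of booking limits on a single leg. Lan et al. (2008) extended it to demand intervals and absolute regret, by reducing first to low-before-high arrival orders and then to one extreme demand profile per class. Lan (2023) obtains such profiles by a joint reduction, for a more general regret criterion. These results concern one resource. They do not apply to each OD pair separately, because the hindsight revenue couples the pairs. The only earlier argument for the network result that we know is that of Perakis and Roels.

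Our ingredients have precedents. Stopping a low-before-high sequence early is the lower-bound device of Ball and Queyranne (2009) and Lan et al. (2008). Choosing a scenario from the classes that are closed at the end also appears in Ahmadi-Javid and Mohammadi (2026, Theorem 2), for a matching problem. We claim no novelty for these devices or for the single-leg results. Our contribution is the short network proof, which rests on two observations. One truncation inequality is all that needs to be known about the hindsight revenue. Moreover, the auxiliary variables of the LP are the natural bounds on the sales of a stopped sequence.

**Outline.** Sections 2 and 3 describe the controls and the criterion. The theorem is stated in §4.1 and proved in §4.2, and §4.3 derives some consequences. Section 5 gives counterexamples to the identity used in the original proof and to a separate structural claim, Proposition 2 of Perakis and Roels. Section 6 concludes.

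**Notations.** Bold letters denote vectors and matrices, a prime denotes transposition, and $\mathbf A_j$ is column $j$ of $\mathbf A$. Inequalities and minima between vectors are componentwise. We write $a^+=\max\{a,0\}$.

## 2. Problem Statement

A network has capacities $\mathbf c\ge\mathbf 0$ and $N$ products. A unit of product $j$ earns $r_j\ge0$ and consumes the resources $\mathbf A_j\ge\mathbf 0$. The products are partitioned into *groups*. Each group $S$ consists of consecutively indexed products with the same column $\mathbf A_j$, listed by nonincreasing fare. (Perakis and Roels print the reverse fare order once in their §4.2, but their formulas and examples use this one.) One group per OD pair gives nesting by OD pair, and singleton groups give partitioned booking limits.

An *arrival sequence* is a finite list of requests, each for a nonnegative quantity of one product. Requests may be accepted in part. We denote the total demand by $\mathbf d$ and the sales by $\mathbf x$.

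**Booking Limits.** The seller chooses an allocation $\mathbf y$ from $\mathcal F=\{\mathbf y\ge\mathbf 0:\mathbf{Ay}\le\mathbf c\}$. Under standard nesting, policy $\mathbf y$ accepts as much of each request as it can while keeping every slack nonnegative:

$$
s_j:=\sum_{i\in S:\,i\ge j}(y_i-x_i)\ \ge\ 0\qquad\text{for every group } S \text{ and every } j\in S. \tag{1}
$$

No group sells more than its total allocation, so $\mathbf{Ax}\le\mathbf{Ay}\le\mathbf c$ holds automatically. A slack that reaches zero stays at zero. The policy therefore has the following properties.

- **(P1)** At the end of the sequence, $\mathbf 0\le\mathbf x\le\mathbf d$ and (1) holds. Moreover, $x_j<d_j$ only if $s_i=0$ for some $i\le j$ in the group of $j$.
- **(P2)** Sales are never revoked. The quantity accepted from a request depends only on that request and on the earlier requests of the same group.

## 3. Decision-Theoretic Framework

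**Uncertainty Set.** Bounds $\mathbf 0\le\mathbf l\le\mathbf u$ are given. A sequence is *admissible* if $\mathbf l\le\mathbf d\le\mathbf u$. The order of its requests is arbitrary.

**Decision-Making Criterion.** The hindsight revenue is

$$
V(\mathbf d)=\max\{\mathbf r'\mathbf z:\ \mathbf{Az}\le\mathbf c,\ \mathbf 0\le\mathbf z\le\mathbf d\}.
$$

The maximum regret $\rho(\mathbf y)$ is the supremum of $V(\mathbf d)-\mathbf r'\mathbf x$ over all admissible sequences. The minimax regret is $\rho^*=\inf_{\mathbf y\in\mathcal F}\rho(\mathbf y)$.

This definition agrees with the mixed-integer formulation in §4.1 of Perakis and Roels, which maximizes the same objective over the pairs $(\mathbf d,\mathbf x)$ that satisfy (P1) and $\mathbf l\le\mathbf d\le\mathbf u$. Indeed, each such pair is realized by sending $\mathbf x$ and then $\mathbf d-\mathbf x$. Their formulation also permits a rejection when a resource is exhausted. For $\mathbf y\in\mathcal F$ this adds nothing, because every group using an exhausted resource has sold its total allocation.

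## 4. Minimax Regret

In this section, we state the LP, prove that it solves the minimax regret problem, and then draw some consequences from the proof.

### 4.1 Problem Formulation

A *threshold vector* $\mathbf t$ selects an index $t_S\in S\cup\{N+1\}$ for each group $S$. Its set of high-fare products and its demand scenario are

$$
H(\mathbf t)=\bigcup_S\{j\in S:j<t_S\},\qquad
d^{\mathbf t}_j=\begin{cases}l_j&\text{if } j\in H(\mathbf t),\\ u_j&\text{otherwise.}\end{cases}
$$

The LP of Perakis and Roels, who write $R(\{t_S\})$ for the constant $V(\mathbf d^{\mathbf t})$, is

$$
\begin{aligned}
\min_{\theta,\mathbf y,\mathbf w}\quad&\theta\\
\text{s.t.}\quad&\theta\ge V(\mathbf d^{\mathbf t})-\mathbf r'\mathbf w^{\mathbf t}&&\forall\,\mathbf t,\\
&\mathbf w^{\mathbf t}\le\mathbf y&&\forall\,\mathbf t,\\
&w^{\mathbf t}_j\le l_j&&\forall\,\mathbf t,\ \forall\,j\in H(\mathbf t),\\
&\mathbf{Ay}\le\mathbf c,\quad\mathbf 0\le\mathbf y\le\mathbf u.
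\end{aligned}\tag{2}
$$

**Proposition 1** (Perakis and Roels, Proposition 4). *Suppose that sales are divisible, that demand satisfies $\mathbf l\le\mathbf d\le\mathbf u$, and that fare classes are nested within groups as in (1), with $\mathbf{Ay}\le\mathbf c$. Then the optimal value of (2) equals $\rho^*$, and the allocation $\mathbf y^*$ of every optimal solution satisfies $\rho(\mathbf y^*)=\rho^*$.*

### 4.2 Proof of the Formulation

*Proof of Proposition 1.* Because $\mathbf y\le\mathbf u$ in (2), a best choice of $\mathbf w^{\mathbf t}$ is $\min\{\mathbf y,\mathbf d^{\mathbf t}\}$. Thus (2) minimizes the continuous function

$$
F(\mathbf y)=\max_{\mathbf t}\big\{V(\mathbf d^{\mathbf t})-\mathbf r'\min\{\mathbf y,\mathbf d^{\mathbf t}\}\big\}
$$

over the nonempty compact set $\{\mathbf y\in\mathcal F:\mathbf y\le\mathbf u\}$. Fix any $\mathbf y\in\mathcal F$.

*Step 1: $\rho(\mathbf y)\le F(\mathbf y)$.* Run policy $\mathbf y$ on any admissible sequence. Let $t_S$ be the smallest $j\in S$ whose final slack $s_j$ is zero, or $N+1$ if there is none, and write $H=H(\mathbf t)$. By (P1), $x_j=d_j$ for all $j\in H$. In a group with $t_S\le N$, summation by parts and $s_{t_S}=0$ give

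$$
\sum_{j\in S:\,j\ge t_S}r_j(x_j-y_j)=\sum_{j\in S:\,j>t_S}(r_{j-1}-r_j)\,s_j\ \ge\ 0 .
$$

Hence

$$
\mathbf r'\mathbf x\ \ge\ \sum_{j\in H}r_jd_j+\sum_{j\notin H}r_jy_j. \tag{3}
$$

Let $\mathbf z$ attain $V(\mathbf d)$. The vector $\min\{\mathbf z,\mathbf d^{\mathbf t}\}$ is feasible for $V(\mathbf d^{\mathbf t})$. It differs from $\mathbf z$ only in coordinates $j\in H$, and there by at most $d_j-l_j$. Hence

$$
V(\mathbf d)\ \le\ V(\mathbf d^{\mathbf t})+\sum_{j\in H}r_j(d_j-l_j). \tag{4}
$$

Subtracting (3) from (4) cancels the demand terms on the right:

$$
V(\mathbf d)-\mathbf r'\mathbf x\ \le\ V(\mathbf d^{\mathbf t})-\sum_{j\in H}r_jl_j-\sum_{j\notin H}r_jy_j\ \le\ V(\mathbf d^{\mathbf t})-\mathbf r'\min\{\mathbf y,\mathbf d^{\mathbf t}\}\ \le\ F(\mathbf y). \tag{5}
$$

*Step 2: $F(\hat{\mathbf y})\le\rho(\mathbf y)$ for some $\hat{\mathbf y}\in\mathcal F$ with $\hat{\mathbf y}\le\mathbf u$.* Run policy $\mathbf y$ on the sequence

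$$
l_1,\ \dots,\ l_N,\quad u_N-l_N,\ \dots,\ u_1-l_1,
$$

where each subscript indicates the product requested. Let $\hat{\mathbf y}$ be the resulting sales, so that $\hat{\mathbf y}\in\mathcal F$ and $\hat{\mathbf y}\le\mathbf u$.

Given any $\mathbf t$, delete the second request of each product in $H(\mathbf t)$. The remaining sequence is admissible, with total demand $\mathbf d^{\mathbf t}$. The deleted requests came last within their groups, so by (P2) every remaining request is treated as before. The new sales $\mathbf x^{\mathbf t}$ therefore satisfy $\mathbf x^{\mathbf t}\le\hat{\mathbf y}$ as well as $\mathbf x^{\mathbf t}\le\mathbf d^{\mathbf t}$. Consequently,

$$
\rho(\mathbf y)\ \ge\ V(\mathbf d^{\mathbf t})-\mathbf r'\mathbf x^{\mathbf t}\ \ge\ V(\mathbf d^{\mathbf t})-\mathbf r'\min\{\hat{\mathbf y},\mathbf d^{\mathbf t}\}.
$$

Maximizing over $\mathbf t$ gives $F(\hat{\mathbf y})\le\rho(\mathbf y)$.

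Now let $\mathbf y^*$ be optimal in (2). The two steps yield

$$
\rho(\mathbf y^*)\le F(\mathbf y^*)\le F(\hat{\mathbf y})\le\rho(\mathbf y).
$$

Since $\mathbf y\in\mathcal F$ was arbitrary, $\rho(\mathbf y^*)=F(\mathbf y^*)=\rho^*$. $\square$

### 4.3 Optimal Solution Characterization

The proof of the main theorem is now complete. Each of its steps gives some further information, under the same assumptions.

**Other Policies.** Call a policy *local* if it satisfies (P2) and its sales obey $\mathbf 0\le\mathbf x\le\mathbf d$ and $\mathbf{Ax}\le\mathbf c$ on every admissible sequence. A local policy need not use booking limits.

**Corollary 1.** *No local policy has a maximum regret below $\rho^*$.*

*Proof.* Step 2 uses only the properties that define a local policy, and $F(\hat{\mathbf y})\ge\rho^*$ by Proposition 1. $\square$

In particular, nothing is gained by placing limits on other subsets of a group, provided that the group totals fit within the capacities. Proposition 1 thus remains valid if the seller may also choose among the more general families of nests within groups that Perakis and Roels describe. It also follows that optimal nesting by OD pair is never worse than partitioned limits satisfying $\mathbf{Ay}\le\mathbf c$.

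**Regret of a Given Allocation.** The first bound in (5), maximized over $\mathbf t$, is exact when $\mathbf y\le\mathbf u$.

**Corollary 2.** *If $\mathbf y\in\mathcal F$ and $\mathbf y\le\mathbf u$, then*

$$
\rho(\mathbf y)=\max_{\mathbf t}\Big\{V(\mathbf d^{\mathbf t})-\sum_{j\in H(\mathbf t)}r_jl_j-\sum_{j\notin H(\mathbf t)}r_jy_j\Big\}. \tag{6}
$$

*Proof.* The upper bound is in (5). For the lower bound, fix $\mathbf t$ and send $d^{\mathbf t}_N,\dots,d^{\mathbf t}_1$ in this order. By downward induction within each group, a product $j\notin H(\mathbf t)$ finds exactly $y_j$ units available, and it sells them all because $u_j\ge y_j$. A product $j\in H(\mathbf t)$ sells at most $l_j$. $\square$

By Proposition 1, some optimal allocation satisfies $\mathbf y\le\mathbf u$. Minimizing (6) over such allocations therefore solves the minimax regret problem with only $N+1$ variables. There is still one constraint for each threshold vector. This is the network counterpart of the LP of Lan et al. (2008).

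#### 4.3.1 Single-Leg Problem

Consider one leg of capacity $c$ and one group, with unit consumption and $r_1\ge\dots\ge r_N>0$. For $t=1,\dots,N+1$, let

$$
g_t=\max\Big\{\sum_{j\ge t}r_jz_j:\ \sum_{j\ge t}z_j\le\Big(c-\sum_{j<t}l_j\Big)^+,\ \mathbf 0\le\mathbf z\le\mathbf u\Big\}.
$$

These numbers are nonincreasing, with $g_{N+1}=0$, so $a_j:=(g_j-g_{j+1})/r_j$ is nonnegative. We recover the closed form of Lan et al. (2008) and Perakis and Roels (Proposition 5).

**Corollary 3.** *In this single-leg problem, the following allocation minimizes the maximum regret:*

$$
y_j=\min\Big\{a_j,\ c-\sum_{i<j}y_i\Big\}\quad(j<N),\qquad y_N=c-\sum_{i<N}y_i .
$$

*Proof.* For $\mathbf v\in\mathcal F$, put

$$
G(\mathbf v)=\max_{1\le t\le N+1}\Big\{g_t-\sum_{j\ge t}r_jv_j\Big\}=\max_{1\le t\le N+1}\ \sum_{j\ge t}r_j(a_j-v_j).
$$

Filling the leg by decreasing fare shows that $V(\mathbf d^t)-\sum_{j<t}r_jl_j\le g_t$. Equality holds unless $\sum_{j<t}l_j>c$, in which case $g_t=0$ and term $t$ of $G$ is nonpositive. Thus $\rho(\mathbf v)\le G(\mathbf v)$ by (5). Since $\rho\ge0$, (6) gives equality whenever $\mathbf v\le\mathbf u$, and hence at some optimal allocation. It therefore suffices to show that $\mathbf y$ minimizes $G$ over $\mathcal F$.

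If $\mathbf y\ge\mathbf a$, then $G(\mathbf y)=0$, which is minimal. Otherwise, let $k$ be the first index with $y_k<a_k$. Then $y_j=a_j$ for $j<k$, $\sum_{j\le k}y_j=c$, and $y_j=0$ for $j>k$. Every $t\le k$ thus attains $G(\mathbf y)$.

We use the standard weights of single-leg competitive analysis, $\lambda_1=1/r_1>0$ and $\lambda_t=1/r_t-1/r_{t-1}\ge0$ for $t\ge2$ (see, e.g., Ahmadi-Javid and Mohammadi 2026, Theorem 1). Every $\mathbf v\in\mathcal F$ satisfies

$$
\sum_{t\le k}\lambda_t\sum_{j\ge t}r_jv_j=\sum_{j\le k}v_j+\sum_{j>k}\frac{r_j}{r_k}v_j\le c,
$$

with equality at $\mathbf v=\mathbf y$. So $\sum_{j\ge t}r_jv_j\le\sum_{j\ge t}r_jy_j$ for some $t\le k$, which gives $G(\mathbf v)\ge G(\mathbf y)$. $\square$

## 5. Numerical Examples

### 5.1 Single-Leg Example

The original proof of Proposition 1 passes through the identity $\rho(\mathbf y)=F(\mathbf y)$ for a given allocation. This identity can fail. Take one leg and one group, with

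$$
c=1,\qquad\mathbf r=(2,1)',\qquad\mathbf l=(1,0)',\qquad\mathbf u=(1,1)',\qquad\mathbf y=(0,1)'.
$$

The hindsight revenue is always 2. The policy always sells the whole unit, at worst at fare 1, so $\rho(\mathbf y)=1$. However, $\min\{\mathbf y,\mathbf l\}=\mathbf 0$, so $F(\mathbf y)=2$.

The LP objective can therefore overstate the regret of an allocation, although the two minima agree. Step 2 deals with this by passing from $\mathbf y$ to $\hat{\mathbf y}$, which here equals $(1,0)'$.

### 5.2 Small Network Example

Proposition 2 of Perakis and Roels concerns nesting across different OD pairs. It asserts in particular that separate limits on two products $i$ and $j$ sharing a resource are optimal when $\mathbf A_i=\mathbf A_j+\mathbf A_k$ and $r_i<r_j+r_k$. This is false in the stated generality. Take

$$
\mathbf A=\begin{pmatrix}1&1&1&0\\0&1&0&1\end{pmatrix},\qquad\mathbf c=(12,24)',\qquad\mathbf r=(4,3,2,2)',\qquad 0\le d_j\le12\quad\forall j.
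$$

Then $\mathbf A_2=\mathbf A_3+\mathbf A_4$ and $r_2<r_3+r_4$.

The second leg never restricts sales. Accept all demand for product 4, and impose the nested limits $x_3\le5$, $x_2+x_3\le9$, and $x_1+x_2+x_3\le12$. The regret is that of the single-leg allocation $(3,4,5)'$. By (6), its maximum is $\max\{48-34,\ 36-22,\ 24-10,\ 0\}=14$.

Now suppose that a policy with fixed booking limits, none of which covers both products 2 and 3, has a maximum regret of at most 14. Facing 12 units of product 3 alone, it must sell at least 5. Facing 12 units of product 2 alone, it must sell at least $22/3$. It therefore accepts 5 units of product 3 followed by 7 units of product 2, which fills the first leg. If 12 units of product 1 arrive next, its regret is $48-31=17$, a contradiction. Separate limits on products 2 and 3 are thus not optimal.

## 6. Conclusions

In this paper, we give a short proof of the LP formulation of Perakis and Roels for the minimax regret problem with interval demand, divisible sales, and capacity-feasible allocations nested by OD pair. The booking limits that are reached give the upper bound, and the truncations of one arrival sequence give the lower bound. The same argument shows that the resulting limits are optimal among all feasible policies that treat the groups separately. It does not address policies that share capacity between groups as bookings arrive.
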